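\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ee}{\mathrm e}
\newcommand{\eps}{\varepsilon}

\title{Sharp Stability of the Shannon--McMillan--Breiman Theorem\\ under Non-contiguous and Overlapping Parsings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

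\begin{abstract}
Grondin showed that the Shannon--McMillan--Breiman theorem survives any data-dependent cutting of a finite-alphabet sample of length $N$ into $o(N)$ intervals. We extend this to blocks that may be disconnected and may overlap. The setting is an invariant measure with countable alphabet and finite one-site entropy on an infinite finitely generated amenable group, observed along a tempered F\o lner sequence. Suppose that the blocks have sublinear total boundary and that their covering multiplicities are uniformly integrable (bounded, if the alphabet is infinite). Then, almost surely and for all such families at once, the total deviation of the block informations from the entropy is at most $(1+o(1))\kappa$ plus a sublinear term. Here $\kappa$ is an explicit cost that vanishes for partitions into connected sets. The constant $1$ is optimal on $\Z$.

We prove three further results on $\Z$. Partitions into $m_N\ge2$ classes made of $c_N$ intervals in all are stable for every such source if and only if $c_N\log m_N=o(N)$. A question of Grondin on overlapping perturbations has a negative answer, which becomes positive for finite alphabets if only $o(N)$ letters are added. Finally, for ordinary parsings over a finite alphabet, we bound the expected factorization error non-asymptotically by two terms, each of optimal order in the worst case.
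\end{abstract}

\tableofcontents

\section{Introduction}

Let $\cA$ be a countable alphabet and $\Gamma$ an infinite amenable group with identity $e$ and a finite symmetric generating set $\Sigma$. The basic example is $\Gamma=\Z$, $\Sigma=\{\pm1\}$. The group acts on $\Omega=\cA^\Gamma$ by $(T_tx)_s=x_{ts}$. We fix an invariant probability measure $\P$ whose one-site marginal has finite entropy. For a finite set $S\subset\Gamma$, put
\[
I_S(x):=-\log\P([x_S]),\qquad \partial S:=\{(t,\sigma)\in S\times\Sigma:t\sigma\notin S\},
\]
where $[x_S]$ is the set of configurations that agree with $x$ on $S$. We also fix a \emph{tempered F\o lner sequence} $(F_N)$, that is, nonempty finite sets with $|\partial F_N|=o(|F_N|)$ and $|\bigcup_{k<N}F_kF_N^{-1}|=O(|F_N|)$. Cubes in $\Z^d$ are an example. On $\Z$ we take $F_N=[1,N]$ unless we say otherwise.

\medskip

The Shannon--McMillan--Breiman (SMB) theorem says that $I_{F_N}/|F_N|$ converges to an invariant function $h_\P$, whose mean is the entropy rate $h(\P)$. On $\Z$ it goes back to \cite{McM53,Bre57,Chu61}. For amenable groups, convergence in $L^1$ is due to Kieffer \cite{Kie75}, and almost sure convergence, under a mild growth condition on $(F_N)$, to Lindenstrauss \cite{Lin01}. In these theorems the set of observed coordinates is fixed before the sample is seen.

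Parsing algorithms choose their blocks after seeing the sample. The effect of such choices on log-likelihoods matters in Ziv--Merhav estimation, and a related rigidity problem is posed in \cite[Section~5]{BGPR}. The strongest general result we know is Grondin's \cite[Theorem~1.1]{Gro26}. For $\Gamma=\Z$ and finite $\cA$, it states that if $[1,N]$ is cut in any data-dependent way into $c_N=o(N)$ intervals $S_i$, then $N^{-1}\sum_iI_{S_i}\to h_\P$ almost surely and in $L^1$. Grondin also shows that sublinearity cannot be dropped, allows some perturbations with bounded overlap, and asks whether the restriction on overlaps is needed \cite[Remark~3.1]{Gro26}.

\medskip

Grondin's proof applies Breiman's martingale decomposition inside each interval, and so uses contiguity. Without contiguity a new effect appears. A parser that may join distant intervals can search for pairs of words that are each typical but are very unlikely to occur at that particular distance. A parser that may repeat blocks can count a rare word many times. We show that both effects are governed by one explicit cost.

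Let $|t|$ denote word length and $V(r)$ the size of a ball of radius $r$. Connectedness refers to the Cayley graph, with edges $\{t,t\sigma\}$. For a nonempty finite set $S$, define its \emph{gap cost}
\[
\gamma(S):=\min_L\sum_{\{s,s'\}\in L}\log V(|s^{-1}s'|),
\]
where $L$ ranges over the sets of extra edges, between points of $S$, whose addition makes $S$ connected. In $\Z$, linking two consecutive components at distance $r$ costs $\log(2r+1)$.

A \emph{family} $\cS=(S_i)_{i=1}^c$ is a finite list of nonempty finite sets, called blocks; repetitions are allowed. Its total boundary is $|\partial\cS|:=\sum_i|\partial S_i|$ and its multiplicity is $\mu(t):=\#\{i:t\in S_i\}$. Given roots $r_i\in S_i$, let $\rho(t):=\#\{i:r_i=t\}$. Define
\[
\kappa(\cS):=\sum_i\gamma(S_i)+\min_{(r_i)}\sum_t\rho(t)\log\rho(t),
\qquad
\Delta(\cS,x):=\sum_i\bigl|I_{S_i}(x)-h_\P(x)|S_i|\bigr|.
\]
Thus $\kappa(\cS)=0$ exactly when the blocks are connected and have distinct representatives. A sequence of families $\cS_N$ of subsets of $F_N$, with multiplicities $\mu_N$, is \emph{admissible} if
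\begin{align}
&|\partial\cS_N|=o(|F_N|),\label{eq:H1}\\
&\lim_{M\to\infty}\limsup_{N\to\infty}\frac1{|F_N|}\sum_{t}(\mu_N(t)-M)_+=0.\label{eq:H2}
\end{align}
When $\cA$ is infinite, we require in place of \eqref{eq:H2} that $\mu_N\le M$ for some constant $M$ and all $N$.

\medskip
\noindent\textbf{Main result.}
\begin{theorem}\label{thm:main}
There is a set $\Omega_0$ of full measure such that, for every $x\in\Omega_0$, every admissible sequence $(\cS_N)$ and every $\eps>0$,
\begin{equation}\label{eq:main}
\Delta(\cS_N,x)\le(1+\eps)\,\kappa(\cS_N)+o(|F_N|).
\end{equation}
Suppose instead that $\cS_N$ depends measurably on $x$ and that \eqref{eq:H1} and \eqref{eq:H2} hold after taking expectations (for infinite $\cA$, that \eqref{eq:H1} does and $\mu_N$ has a deterministic bound). Then $\E\Delta(\cS_N,\cdot)\le(1+\eps)\E\kappa(\cS_N)+o(|F_N|)$.
\end{theorem}

A partition of $[1,N]$ into $c_N$ intervals has $|\partial\cS_N|=2c_N$, $\mu_N\le1$ and $\kappa=0$. Passing to the two-sided extension of a one-sided measure, we therefore recover Grondin's theorem. The next corollary is the counterpart, for random fields, of the approximate factorization in \cite{Gro26}.

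\begin{corollary}[Uniform approximate factorization]\label{cor:fact}
Let $\delta_N\to0$, and let $\cS$ range over the partitions of $F_N$ into connected blocks with $|\partial\cS|\le\delta_N|F_N|$. Then $\max_\cS\Delta(\cS,\cdot)/|F_N|\to0$ almost surely and in $L^1$. If the sets $F_N$ are connected, then
\[
\P([x_{F_N}])=\Bigl(\prod_{S\in\cS}\P([x_S])\Bigr)\exp\{r(\cS,x)\},
\qquad \max_\cS\frac{|r(\cS,\cdot)|}{|F_N|}\to0\quad\text{a.s.\ and in }L^1.
\]
\end{corollary}

The remaining results concern $\Gamma=\Z$. The first shows that neither part of $\kappa$ can be given a smaller coefficient in \eqref{eq:main}.

\begin{theorem}[Sharpness]\label{thm:sharp}
\leavevmode
\begin{enumerate}[(a)]
\item There is an ergodic measure of zero entropy on four letters with the following property. For every $\theta\in(0,\infty]$ and almost every $x$, there are admissible partitions $\cS_N$ of $[1,N]$, each block being a union of at most two intervals, such that $\Delta(\cS_N,x)/N\to\theta$ and $\kappa(\cS_N)/N\to\theta$.
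\item There is an ergodic binary measure for which, for every $\theta\in(0,\infty)$ and almost every $x$, the same two limits hold for some admissible sequence of families of intervals.
\end{enumerate}
\end{theorem}

An \emph{$(m,c)$-parsing} is a partition of $[1,N]$ into at most $m$ blocks having at most $c$ connected components in total. It is obtained by cutting the sample into intervals and sorting them into classes.

\begin{theorem}[Threshold for non-contiguous parsings]\label{thm:threshold}
Let $2\le m_N\le c_N\le N$ be integers. If
\begin{equation}\label{eq:threshold}
c_N\log m_N=o(N),
\end{equation}
then for every $\P$ as above, $\Delta(\cS,\cdot)/N\to0$ almost surely and in $L^1$, uniformly over $(m_N,c_N)$-parsings $\cS$. If \eqref{eq:threshold} fails, there are an ergodic binary measure $\P$ and data-dependent $(m_N,c_N)$-parsings $\cS_N$ with $\liminf_NN^{-1}\sum_{S\in\cS_N}I_S<h(\P)$ almost surely.
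\end{theorem}

Our last theorem quantifies Grondin's result in its original setting. Let $\cA$ be finite, let $X_t$ be the coordinate maps, and set $\beta_k:=H(X_0\mid X_{-k}^{-1})-h(\P)$ for $k\ge0$, so that $\beta_k\downarrow0$. Let $R_{N,c}(x)$ be the maximum of $|\sum_iI_{S_i}(x)-I_{[1,N]}(x)|$ over all partitions of $[1,N]$ into at most $c$ intervals.

\begin{theorem}[Rate]\label{thm:rate}
\leavevmode
\begin{enumerate}[(a)]
\item For all $1\le c\le N$, with $\delta=c/N$,
\[
\frac{\E R_{N,c}}N\le\inf_{k\ge0}\bigl\{\beta_k+k\delta\log|\cA|\bigr\}+3\delta\log\frac{\ee}\delta .
\]
\item For every sequence $1\ge b_0\ge b_1\ge\dots\to0$, there is an ergodic measure on four letters with $\beta_k\le b_k\log4$ for $k\ge2$ such that, for every $\delta\in(0,1)$, almost surely
\[
\liminf_{N\to\infty}\frac{R_{N,\lfloor\delta N\rfloor}}N\ge\frac19\inf_{k\ge0}\{b_k+k\delta\}-\frac\delta2 .
\]
\item For every $\delta\in(0,1)$, there is a binary Markov chain, so that $\beta_1=0$, for which this lower limit is almost surely at least $\frac\delta2\log\frac1\delta$.
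\end{enumerate}
\end{theorem}

\begin{remark}
Over the sources with $\beta_k=O(k^{-\alpha})$, the worst-case error per symbol is thus of order $\delta^{\alpha/(1+\alpha)}$ as $\delta\to0$. Cuts fixed in advance do better. For them the mean error is at most $c\sum_k\beta_k+2$ (see Section~\ref{sec:rate}), which is $O(\delta)$ per symbol when $\alpha>1$. All our optimality statements are worst-case statements on $\Z$; for a particular measure the error can be much smaller than $\kappa$.
\end{remark}

\begin{remark}[Earlier ideas used here]
Conditioning on a random order is due to Kieffer \cite{Kie75}; see also \cite{AMR}. Comparing $\P$ with its finite-memory and infinite-memory versions through likelihood ratios is the sandwich method of Algoet and Cover \cite{AC88}. Paying for a choice of cuts by counting is standard in entropy theory \cite{Shi96}. Lemma~\ref{lem:kraft} adapts the percolation bound on the number of lattice animals \cite{Kes82}, and Theorem~\ref{thm:sharp}(a) uses Behrend's construction \cite{Beh46}. Extensions beyond finite alphabets are proposed in \cite[Section~3.3]{Gro26}. We treat countable alphabets, but not densities.
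\end{remark}

\subsection{Preview}

Section~\ref{sec:main} proves an inequality valid for all finite sets simultaneously (Proposition~\ref{prop:local}), deduces Theorem~\ref{thm:main} and Corollary~\ref{cor:fact}, and then proves Theorem~\ref{thm:sharp}. Section~\ref{sec:further} answers Grondin's question on perturbed blocks and proves Theorems~\ref{thm:threshold} and~\ref{thm:rate}. Two standard constructions used in the examples are given in the appendix.

\section{Notation and Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{Notation}

Logarithms are natural unless a base is shown. Invariance gives $I_{tS}=I_S\circ T_t$, and $T_s\circ T_t=T_{ts}$. The quantities $|\partial S|$ and $\gamma(S)$ are unchanged by left translation. Let $\cI$ be the invariant $\sigma$-field, and write $A_Ef:=|E|^{-1}\sum_{s\in E}f\circ T_s$. For $f\in L^1$,
\begin{equation}\label{eq:ergodic}
A_{F_N}f\to\E(f\mid\cI)\qquad\text{a.s.\ and in }L^1 .
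\end{equation}
This is the mean ergodic theorem together with Lindenstrauss's pointwise theorem \cite{Lin01}, applied to the left action $t\mapsto T_{t^{-1}}$ and the sets $F_N^{-1}$.

We need three facts about a finite set $S$. First, since $\Gamma$ is infinite, every component of $S$ contributes to $\partial S$. So $S$ has at most $|\partial S|$ components. Second, let $S^k$ be the set of $t\in S$ such that the ball of radius $k$ around $t$ lies in $S$. Every other point of $S$ is within distance $k$ of the inner end of a boundary edge, so
\begin{equation}\label{eq:interior}
|S\setminus S^k|\le V(k)|\partial S|.
\end{equation}
Third, writing $s$ as a product of generators gives $|Ss\setminus S|=|S\setminus Ss|\le|s|\,|\partial S|$. Hence, if $0\le f\le R$,
\begin{equation}\label{eq:average}
\Bigl|\sum_{t\in S}(f-A_Ef)\circ T_t\Bigr|\le R\,\max_{s\in E}|s|\;|\partial S|.
\end{equation}
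For $\eps\in(0,1]$, set $B_\eps:=\log(|\cA|/\eps)$. This is $+\infty$ when $\cA$ is infinite, and we use the convention $\infty\cdot0=0$.

\subsection{A Random-Order Decomposition}

Let $U=(U_t)_{t\in\Gamma}$ be independent uniform variables on $[0,1]$, with joint law $\lambda$. They are almost surely distinct, and so they order $\Gamma$. For fixed $U$, define
\[
i_k(x,U):=-\log\P\bigl(X_e=x_e\bigm|X_s:\ |s|\le k,\ U_s<U_e\bigr)(x),\qquad i_\infty:=\limsup_ki_k .
\]
On null conditioning events, the conditional law is taken to be an arbitrary probability vector. We use the martingale theorem for information functions \cite{Chu61}: the conditional information of a countable partition of finite entropy, given an increasing sequence of $\sigma$-fields, converges a.s.\ and in $L^1$ to its conditional information given their join. Thus for each $U$, $i_k\to i_\infty$ in $L^1(\P)$, and $i_\infty$ is the information of $X_e$ given all $X_s$ with $U_s<U_e$. By invariance, $i_k(T_tx,T_tU)$ is the corresponding conditional information at the site $t$.

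Since $\E i_k(\cdot,U)\le H(X_e)$, dominated convergence gives
\[
g_k:=\int i_k(\cdot,U)\,d\lambda(U)\ \longrightarrow\ g:=\int i_\infty(\cdot,U)\,d\lambda(U)\qquad\text{in }L^1(\P).
\]
Let $h\ge0$ be an everywhere invariant version of $\E(g\mid\cI)$. We shall see that $h=h_\P$. Put $u:=I_{\{e\}}\in L^1$ and $f_k:=\int\min(i_k,B_\eps)\,d\lambda$.

\begin{lemma}\label{lem:sandwich}
For every finite set $S$, every $k\ge1$ and every $\eps\in(0,1]$,
\begin{gather}
\E\exp\Bigl(\sum_{t\in S}g\circ T_t-I_S\Bigr)\le1,\label{eq:lower}\\
\E\exp\Bigl(I_S-\eps|S|-\sum_{t\in S}f_k\circ T_t-\sum_{t\in S\setminus S^k}u\circ T_t\Bigr)\le1.\label{eq:upper}
\end{gather}
\end{lemma}

\begin{proof}
Fix $U$, and list $S$ as $t_1,\dots,t_n$ in increasing order of $U$. Let $\mathcal G_j:=\sigma(X_s:U_s<U_{t_j})$ and
\[
Y_j(x):=\frac{\P(X_{t_j}=x_{t_j}\mid X_{t_1},\dots,X_{t_{j-1}})(x)}{\P(X_{t_j}=x_{t_j}\mid\mathcal G_j)(x)} .
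\]
The variables $Y_1,\dots,Y_{j-1}$ and $X_{t_1},\dots,X_{t_{j-1}}$ are $\mathcal G_j$-measurable. Summing over the possible values of $X_{t_j}$ gives $\E(Y_j\mid\mathcal G_j)\le1$. Therefore $\E\prod_jY_j\le1$. By the chain rule,
\[
\prod_jY_j(x)=\exp\Bigl(\sum_{t\in S}i_\infty(T_tx,T_tU)-I_S(x)\Bigr).
\]
Integrating over $U$ and applying Jensen's inequality gives \eqref{eq:lower}.

For \eqref{eq:upper}, again fix $U$ and consider
\[
Q(x_S):=\prod_{t\in S^k}\exp\bigl(-\min(i_k(T_tx,T_tU),B_\eps)\bigr)\prod_{t\in S\setminus S^k}\P(X_t=x_t).
\]
The factor at $t$ depends only on $x_t$ and on coordinates in $S$ that precede $t$. Its sum over $x_t$ is at most $1+|\cA|\ee^{-B_\eps}\le\ee^\eps$ if $\cA$ is finite, and at most $1$ otherwise. Summing out $x_{t_n},\dots,x_{t_1}$ in turn, we get
\[
\E\bigl(\ee^{I_S}Q\bigr)\le\sum_{x_S}Q(x_S)\le\ee^{\eps|S|}.
\]
Now integrate over $U$, apply Jensen's inequality, and use $f_k\ge0$ to extend the sum from $S^k$ to $S$.
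\end{proof}

\subsection{Three Auxiliary Results}

The first result gives an exponential moment bound for each fixed set, with constants that do not depend on the set.

\begin{lemma}\label{lem:fixed}
We have $h=h_\P$ a.s. For all $\eps,\eta\in(0,1]$, there are a constant $C_1$ and a function $G$ with $0\le G\le B_\eps$ and $\E G\le\eta$ such that, for every finite $S$,
\begin{equation}\label{eq:D}
\E\,\ee^{D_S}\le2,\qquad D_S:=\bigl|I_S-h|S|\bigr|-\eps|S|-C_1|\partial S|-\sum_{t\in S}G\circ T_t .
\end{equation}
\end{lemma}

\begin{proof}
Choose $k$ with $\|g_k-g\|_1\le\eta/8$. By \eqref{eq:ergodic}, choose $E=F_n$ with $\|A_Eg-h\|_1\le\eta/8$. Then choose $R$ so large that $(g-R)_+$, $(g_k-R)_+$ and $(u-R)_+$ each have mean at most $\eta/8$. If $\cA$ is finite, we also require $R\ge B_\eps$ and $u\le R$ a.s. Put
\[
G_-:=\bigl(h-A_E\min(g,R)\bigr)_+,\qquad
G_+:=\bigl(A_E\min(f_k,R)-h\bigr)_++(f_k-R)_++(u-R)_+,
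\]
and $G:=\max(G_-,G_+)$. We have $\E G_-\le2\eta/8$. Since $f_k\le g_k$, we also have $\E G_+\le4\eta/8$. So $\E G\le\eta$.

Let $C_1:=R(V(k)+\max_{s\in E}|s|)$. By \eqref{eq:interior}, \eqref{eq:average} and the invariance of $h$,
\begin{align*}
\sum_{t\in S}g\circ T_t&\ge h|S|-C_1|\partial S|-\sum_{t\in S}G_-\circ T_t,\\
\sum_{t\in S}f_k\circ T_t+\sum_{t\in S\setminus S^k}u\circ T_t&\le h|S|+C_1|\partial S|+\sum_{t\in S}G_+\circ T_t .
\end{align*}
Inserting these bounds in Lemma~\ref{lem:sandwich} and using $\ee^{|y|}\le\ee^y+\ee^{-y}$ gives \eqref{eq:D}.

By Jensen's inequality, \eqref{eq:D} implies
\[
\E\bigl|I_{F_N}-h|F_N|\bigr|\le(\eps+\eta)|F_N|+C_1|\partial F_N|+\log2 .
\]
As $\eps$ and $\eta$ are arbitrary, $h$ is the $L^1$ limit of $I_{F_N}/|F_N|$. That is, $h=h_\P$.

It remains to check that $G\le B_\eps$ when $\cA$ is finite. The bound $\E\ee^{I_{F_N}}\le|\cA|^{|F_N|}$ gives $h_\P\le\log|\cA|$ a.s., so $G_-\le B_\eps$. The last two terms of $G_+$ vanish a.s., and the first is at most $B_\eps$ because $f_k\le B_\eps$ and $h\ge0$. We modify $G$ on a null set if necessary.
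\end{proof}

The second result is a Kraft inequality for shapes. It is the source of the gap cost.

\begin{lemma}\label{lem:kraft}
For every $\eps\in(0,1]$ there is a constant $C_2$ such that
\[
\sum_{S\ni e,\ S\text{ finite}}\ee^{-\Lambda(S)}\le1,\qquad\Lambda(S):=\eps|S|+C_2|\partial S|+(1+\eps)\gamma(S).
\]
\end{lemma}

\begin{proof}
List $\Gamma$ in order of increasing word length. The $j$-th element $t$ satisfies $V(|t|)\ge j$, so $\sum_tV(|t|)^{-1-\eps}<\infty$. Choose $a\in(0,\frac12]$ such that $q(t):=aV(|t|)^{-1-\eps}$ satisfies $\sum_tq(t)\le\eps/4$. Then $\prod_t(1-q(t))\ge\ee^{-\eps/2}$.

Make the following independent random choices. Each site is open with probability $p:=\ee^{-\eps/2}$. Each ordered pair $(s,s')$ of distinct sites carries an arrow with probability $q(s^{-1}s')$. Let $\mathcal C$ be the set of sites that can be reached from $e$ by repeatedly stepping to an open neighbour or following an arrow.

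Given a finite $S\ni e$, take a set $L$ attaining $\gamma(S)$. It forms a tree on the components of $S$, so $|L|\le|\partial S|$. Orient it away from the component of $e$. Suppose that all sites of $S$ are open, that all neighbours of $S$ outside $S$ are closed, and that the arrows starting in $S$ are exactly those of $L$. Then $\mathcal C=S$. Hence the event $\{\mathcal C=S\}$ has probability at least
\[
p^{|S|}(1-p)^{|\partial S|}\cdot a^{|\partial S|}\ee^{-(1+\eps)\gamma(S)}\cdot\ee^{-\eps|S|/2}.
\]
These events are disjoint, so the lemma holds with $C_2=-\log(a(1-p))$.
\end{proof}

Together, the two lemmas control all finite sets at once.

\begin{proposition}\label{prop:local}
For all $\eps,\eta\in(0,1]$, there are a constant $C$ and functions $G,\xi\ge0$ with $G\le B_\eps$, $\E G\le\eta$ and $\E\ee^\xi\le3$ such that the following holds for almost every $x$. For every finite $S\subset\Gamma$ and every $r\in S$,
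\begin{equation}\label{eq:local}
\bigl|I_S(x)-h_\P(x)|S|\bigr|\le2\eps|S|+C|\partial S|+(1+\eps)\gamma(S)+\sum_{t\in S}G(T_tx)+\xi(T_rx).
\end{equation}
\end{proposition}

\begin{proof}
Take $G$ from Lemma~\ref{lem:fixed}, and put
\[
\xi:=\log\Bigl(1+\sum_{S\ni e}\ee^{D_S-\Lambda(S)}\Bigr).
\]
Lemmas~\ref{lem:fixed} and~\ref{lem:kraft} give $\E\ee^\xi\le3$. If $r\in S$, then $e\in r^{-1}S$, and so
\[
D_S(x)=D_{r^{-1}S}(T_rx)\le\Lambda(S)+\xi(T_rx).
\]
This is \eqref{eq:local} with $C=C_1+C_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $\cS$ be a family of subsets of $F_N$. Choose roots attaining the minimum in $\kappa(\cS)$, and sum \eqref{eq:local} over the blocks. For $M\ge1$, the terms involving $G$ add up to
\[
\sum_t\mu(t)G(T_tx)\le M\sum_{t\in F_N}G(T_tx)+B_\eps\sum_t(\mu(t)-M)_+ .
\]
For the terms involving $\xi$ we use
\begin{equation}\label{eq:young}
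y\le\eta\,\ee^y+\log(1/\eta),\qquad y\in\mathbb R .
\end{equation}
At a site with $\rho(t)\ge1$, take $y=\xi(T_tx)-\log\rho(t)$ and multiply by $\rho(t)$. Since $\sum_t\rho(t)$ is the number of blocks, which is at most $|\partial\cS|$, we obtain
\[
\sum_t\rho(t)\xi(T_tx)\le\sum_t\rho(t)\log\rho(t)+\eta\sum_{t\in F_N}\ee^{\xi(T_tx)}+|\partial\cS|\log(1/\eta).
\]
Put $\Phi_{\eps,\eta}:=G+\eta\,\ee^\xi$, so that $\E\Phi_{\eps,\eta}\le4\eta$. We have shown that, almost surely and for all $N$, $\cS$ and $M\ge1$,
\begin{equation}\label{eq:master}
\begin{split}
\Delta(\cS,x)-(1+\eps)\kappa(\cS)\le{}&2\eps\sum_t\mu(t)+B_\eps\sum_t(\mu(t)-M)_+\\
&+\bigl(C+\log(1/\eta)\bigr)|\partial\cS|+M|F_N|\,A_{F_N}\Phi_{\eps,\eta}(x).
\end{split}
\end{equation}
The last term does not depend on $\cS$.

Restrict the parameters to $\eps=1/n$ and $\eta=2^{-j}$. For each $n$, the series $\sum_j\E(\Phi_{1/n,2^{-j}}\mid\cI)$ has finite mean, so its terms tend to zero almost surely. Let $\Omega_0$ be the set on which this happens for every $n$, and on which \eqref{eq:master} and the convergence \eqref{eq:ergodic} for $\Phi_{\eps,\eta}$ hold for all these parameters. It has full measure.

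Let $x\in\Omega_0$ and let $(\cS_N)$ be admissible. By \eqref{eq:H2}, $\bar\mu:=\limsup_N|F_N|^{-1}\sum_t\mu_N(t)$ is finite. Divide \eqref{eq:master} by $|F_N|$. Let $N\to\infty$, then $j\to\infty$, and then $M\to\infty$. The boundary term disappears by \eqref{eq:H1}, and the last term by the choice of $\Omega_0$. The term containing $B_\eps$ disappears by \eqref{eq:H2}; when $\cA$ is infinite, it is zero for large $M$. Hence
\[
\limsup_{N\to\infty}\frac{\Delta(\cS_N,x)-(1+1/n)\kappa(\cS_N)}{|F_N|}\le\frac{2\bar\mu}n .
\]
For any $\eps\ge1/n$, the same bound holds with $1+\eps$ in place of $1+1/n$, since $\kappa\ge0$. Letting $n\to\infty$ proves \eqref{eq:main}.

For the second assertion, take expectations in \eqref{eq:master}, use $\E A_{F_N}\Phi_{\eps,\eta}\le4\eta$, and pass to the same limits.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fact}]
There are finitely many partitions of $F_N$, so a maximizing one can be chosen measurably. It has $\mu\le1$ and $\kappa=0$, and Theorem~\ref{thm:main} applies. If $F_N$ is connected, the theorem also applies to the one-block family $(F_N)$, and $|r(\cS,x)|\le\Delta(\cS,x)+\Delta((F_N),x)$.
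\end{proof}

\subsection{The Necessity of the Cost Term}

We now prove Theorem~\ref{thm:sharp}. In both parts, it suffices to construct admissible families with
\begin{equation}\label{eq:goal}
\liminf_N\Delta(\cS_N,x)/N\ge\theta\ge\limsup_N\kappa(\cS_N)/N .
\end{equation}
Indeed, Theorem~\ref{thm:main} then forces both ratios to converge to $\theta$.

\subsubsection{Pairs of Intervals}

The process constructed here has a hidden phase at each scale. A single short interval carries little information, but suitably matched pairs of intervals determine the phase.

For $j\ge1$, set $d_j:=4^j$, $n_j:=2^{d_j^2}$ and $K_j:=8^{j+1}=2^j\cdot8d_j$. Then
\begin{equation}\label{eq:scales}
K_j^{-1}\log n_j\to\infty .
\end{equation}
Let $\psi_j:\Z/n_j\Z\to\{0,1\}^{4d_j}$ be the colouring of Lemma~\ref{lem:behrend}, and put $\chi_j(u):=(\psi_j(u),\psi_j(-u))\in\{0,1\}^{8d_j}$. Then
\begin{equation}\label{eq:rigid}
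\chi_j(u+w)=\chi_j(u)\ \text{ and }\ \chi_j(-u+w)=\chi_j(-u)\quad\Longrightarrow\quad w=0,
\end{equation}
because the two equalities give $\psi_j(u+w)=\psi_j(u)=\psi_j(u-w)$.

Let $\Z_2$ be the group of $2$-adic integers, with valuation $v$. An element $y\ne0$ with $v(y)=j-1$ can be written uniquely as
\[
y=K_ju+2^{j-1}(2i+1),\qquad u\in\Z_2,\quad 0\le i<8d_j .
\]
Define $\varphi(y)\in\{0,1\}^2$ to be the pair consisting of $v(y)\bmod2$ and bit number $i$ of $\chi_j(u\bmod n_j)$. Let $z$ be Haar distributed on $\Z_2$, and let $\P$ be the law of $x_t:=\varphi(z+t)$, $t\in\Z$. We discard the null set $z\in\Z$. As a factor of an ergodic group rotation, $\P$ is ergodic and has zero entropy.

Fix $j$ and drop it from the notation. A \emph{cell} is an interval $[s,s+2K)$ with $z+s\equiv0\pmod{2K}$. Its \emph{index} is the even residue $u=(z+s)/K\bmod n$. We claim that if $S$ is the union of two cells with indices $u$ and $-u$, then
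\begin{equation}\label{eq:pair}
I_S(x)\ge\log(Kn).
\end{equation}

Suppose that $z'$ produces the same symbols as $z$ on $S$. If $m:=v(z'-z)$ satisfies $2^m<K$, then $2^{m+2}\le2K$, so each cell contains a site $t$ with $v(z+t)=m+1$. At that site $v(z'+t)=m$, and the first components of the two symbols differ. Hence $z'=z+Kw$ for some $w\in\Z_2$.

In the cell $[s,s+2K)$ of index $u$, look at the second components at the sites $s+2^{j-1}(2i+1)$, $0\le i<8d_j$. They spell $\chi(u)$ for $z$, and $\chi(u+w)$ for $z'$. So $\chi(u+w)=\chi(u)$. The other cell gives $\chi(-u+w)=\chi(-u)$. By \eqref{eq:rigid}, $w\equiv0\pmod n$. Thus $z'$ lies in one residue class modulo $Kn$, which proves \eqref{eq:pair}.

Now let $j=j(N)\to\infty$ so slowly that $Kn=o(N)$. Consider the intervals $[s,s+Kn)\subset[1,N]$ with $z+s\equiv0\pmod{Kn}$. Each consists of one cell of every even index. Within each of them, pair the cell of index $u$ with that of index $-u$, omitting $u=0$ and $u=n/2$. This gives $(1+o(1))N/(4K)$ disjoint pairs, and each pair has $\gamma(S)\le\log(3Kn)$.

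If $\theta<\infty$, keep $p_N:=\lfloor\theta N/\log(Kn)\rfloor$ of the pairs, which is possible for large $N$ by \eqref{eq:scales}. If $\theta=\infty$, keep all of them, and let $p_N$ be their number. Complete the chosen pairs to a partition $\cS_N$ by adding the maximal intervals of the remainder. Then $|\partial\cS_N|=O(N/K)=o(N)$, and
\[
\Delta(\cS_N,x)\ge p_N\log(Kn),\qquad\kappa(\cS_N)\le p_N\log(3Kn).
\]
This gives \eqref{eq:goal}, using \eqref{eq:scales} again when $\theta=\infty$. Part~(a) follows.\qed

\subsubsection{Repeated Intervals}

Let $\P$ be the concatenation process (Appendix~\ref{app:tokens}) whose tokens are the words $10^\ell$, $\ell\ge0$, with frequencies proportional to $\ee^{-\ell^2}$. Then $p_\ell:=\P([0^\ell])$ is positive and is $O(\ee^{-\ell^2})$. So $L_\ell:=-\log p_\ell$ satisfies $L_\ell/\ell\to\infty$.

By the ergodic theorem, for almost every $x$ we can let $\ell=\ell(N,x)\to\infty$ so slowly that $Np_\ell\to\infty$ and at least $n:=\lfloor Np_\ell/2\rfloor$ distinct subintervals of $[1,N]$ carry the word $0^\ell$. Let $\cS_N$ consist of $n$ such intervals, each repeated
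\[
R:=\Bigl\lceil\frac{\theta N}{nL_\ell}\Bigr\rceil\sim\frac{2\theta}{p_\ell L_\ell}\to\infty
\]
times. Then $nRL_\ell\sim\theta N$. The total size of the blocks is $nR\ell=o(N)$, so the sequence is admissible. Moreover,
\[
\Delta(\cS_N,x)=nR\,|L_\ell-\ell h(\P)|\sim\theta N .
\]
Rooting each interval at its left end gives $\kappa(\cS_N)\le nR\log R$, and $\log R\le L_\ell$ for large $N$. This proves \eqref{eq:goal}, and hence part~(b).\qed

\section{Robustness, Thresholds, and Rates}\label{sec:further}

In this section $\Gamma=\Z$.

\subsection{Perturbations with Unrestricted Overlaps}

Let $\cA$ be finite. Cut $[1,N]$ into $c_N=o(N)$ intervals $S_i$. Replace each $S_i$ by a nonempty interval $\widetilde S_i$ of positive integers that either contains $S_i$ or is contained in it, in such a way that
\begin{equation}\label{eq:total}
\sum_i|\widetilde S_i|=N+o(N).
\end{equation}
All choices may depend on $x$. Grondin asks whether \eqref{eq:total} alone implies
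\begin{equation}\label{eq:perturbed}
\frac1N\sum_iI_{\widetilde S_i}\to h_\P\qquad\text{a.s.}
\end{equation}

\begin{proposition}\label{prop:question}
\leavevmode
\begin{enumerate}[(a)]
\item If also $\sum_i|\widetilde S_i\setminus S_i|=o(N)$ a.s., then \eqref{eq:perturbed} holds, however the blocks overlap. In particular, \eqref{eq:total} suffices when no block is shortened.
\item In general \eqref{eq:total} does not suffice. There are an ergodic binary measure with $h(\P)>0$ and perturbed parsings satisfying \eqref{eq:total} for which $N^{-1}\sum_iI_{\widetilde S_i}\to0$ almost surely.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For large $N$, the new blocks lie in $[1,2N]$, and we use these intervals as the F\o lner sequence. The total boundary is $2c_N$. Also
\[
\sum_t(\mu_N(t)-1)_+\le\sum_i|\widetilde S_i\setminus S_i|=o(N),
\]
so the sequence is admissible. Roots chosen in $S_i\cap\widetilde S_i$ are distinct, so $\kappa=0$. Theorem~\ref{thm:main} and \eqref{eq:total} give \eqref{eq:perturbed}.

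(b) Take the concatenation process with tokens $0^\ell$ of frequency $\frac16\ell^{-5/2}$ for $\ell\ge1$, all other tokens being single fair bits. Since $\frac16\sum_\ell\ell^{-3/2}<\frac12$, we have $h(\P)\ge\frac12\log2$. Moreover $-\log\P([0^\ell])=O(\log\ell)$ as $\ell\to\infty$.

Tokens of length at least $\ell$ have total frequency of order $\ell^{-3/2}$, which exceeds $\ell^{-2}$ for large $\ell$. So, almost surely, we can let $\ell=\ell(N,x)\to\infty$ with $\ell\le N^{1/4}$ in such a way that $x_1^N$ contains $q:=\lfloor N/\ell^2\rfloor$ disjoint copies of $0^\ell$.

Cut these copies into single letters, and use the maximal intervals of the remainder as the other blocks. Then $c_N\le q\ell+q+1=o(N)$. Enlarge each of the $q\ell$ single letters to the copy of $0^\ell$ containing it, and shorten every other block to one letter. The total length becomes $q\ell^2+O(q)=N+o(N)$. The total information is $O(q\ell\log\ell)=o(N)$.
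\end{proof}

The families in (b) satisfy \eqref{eq:H1} and have $\kappa=0$. Hence condition \eqref{eq:H2} in Theorem~\ref{thm:main} cannot be replaced by a bound on the average multiplicity.

\subsection{The Threshold for Non-contiguous Parsings}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Write $m=m_N$ and $c=c_N$. In an $(m,c)$-parsing $\cS$, link the consecutive components of each block. This uses $n\le c$ links, of total length at most $mN$. Since $V(r)\le3r$, concavity of the logarithm gives
\[
\kappa(\cS)\le n\log\frac{3mN}n\le c\log\frac{3mN}c=c\log m+c\log\frac{3N}c .
\]
Under \eqref{eq:threshold} we have $c=o(N)$, because $m\ge2$. So both $\kappa(\cS)$ and $|\partial\cS|$ are $o(N)$, uniformly in $\cS$. Theorem~\ref{thm:main}, applied to a parsing that maximizes $\Delta$, proves the first assertion.

Conversely, suppose that $c\log_2m\ge\theta N$ for infinitely many $N$, where $0<\theta\le1$. For $1\le q\le K\le n$, let $Q_{n,K,q}$ be the uniform law on the binary words of length $n$ whose $\lfloor n/K\rfloor$ consecutive complete $K$-blocks all begin with the same $q$ letters. Put $a:=\theta/64$. Let $\P$ be the concatenation process in which tokens with law $Q_{n,K,q}$ have frequency $an^{-5}$, and all other tokens are single fair bits. Tokens of the first kind occupy a fraction at most $a\sum_nn^2\cdot n\cdot n^{-5}\le2a$ of the sites. Hence
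\begin{equation}\label{eq:hlarge}
h(\P)\ge(1-\theta/32)\log2 .
\end{equation}

For $N\ge4$ with $c\log_2m\ge\theta N$, take
\[
K:=\lceil N/c\rceil,\qquad q:=\min\bigl(K,\lfloor\log_2\min(m,\sqrt N)\rfloor\bigr).
\]
We have $K\le2N/c$. Since $2\le m\le N$, we also have $\lfloor\log_2\min(m,\sqrt N)\rfloor\ge\frac14\log_2m$. Therefore $q/K\ge\theta/8$ and $q\lfloor N/K\rfloor\ge\theta N/16$.

Sort the complete $K$-blocks of $x_1^N$ according to their first $q$ letters, and add the incomplete last block, if there is one, to any nonempty class. The result $\cS_N$ has at most $2^q\le\min(m,\sqrt N)$ classes and at most $\lceil N/K\rceil\le c$ components. If a class $S$ contains $n_S$ complete $K$-blocks, then
\[
\P([x_S])\ge aN^{-5}\,Q_{N,K,q}([x_S])=aN^{-5}\,2^{-|S|+q(n_S-1)},
\]
because a token of type $(N,K,q)$ starts at site $1$ with probability $aN^{-5}$. Summing over the classes,
\[
\sum_{S\in\cS_N}I_S\le\bigl(N-q\lfloor N/K\rfloor\bigr)\log2+O(\sqrt N\log N)\le(1-\theta/16)N\log2+o(N).
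\]
Together with \eqref{eq:hlarge}, this proves the second assertion. For the other values of $N$ we use the trivial partition.
\end{proof}

\subsection{The Rate of Approximate Factorization}\label{sec:rate}

For a partition $\cS$ of $[1,N]$ into intervals, write $r(\cS):=\sum_{S\in\cS}I_S-I_{[1,N]}$. For fixed $\cS$, the product $\prod_S\P([x_S])$ is a probability on $\cA^N$, so
\begin{equation}\label{eq:product}
\E\,\ee^{-r(\cS)}\le1 .
\end{equation}
In particular, the negative part of $r(\cS)$ has mean at most $1$. Also $\E I_S-|S|h(\P)=\sum_{k<|S|}\beta_k$ for an interval $S$. Thus $\E|r(\cS)|\le c\sum_k\beta_k+2$ for a fixed partition into $c$ intervals, as stated in the introduction.

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
Maxima below are over partitions into at most $c$ intervals. The trivial partition has $r=0$, so $R_{N,c}\le\max r+\max(-r)$. There are at most $(\ee N/c)^c$ partitions. Hence \eqref{eq:product} and Jensen's inequality give
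\begin{equation}\label{eq:minus}
\E\max(-r)\le c\log(\ee/\delta).
\end{equation}

Fix $k\ge0$. For an interval $S=[a,b]$, put
\[
J_S(x):=\min(k,|S|)\log|\cA|-\sum_{t=a+k}^b\log\P\bigl(X_t=x_t\bigm|X_{t-k}^{t-1}=x_{t-k}^{t-1}\bigr).
\]
Then $\ee^{-J_S}$ is a probability on $\cA^S$, so $\E\ee^{I_S-J_S}\le1$. Consequently
\[
W:=\sum_{S\subset[1,N]\text{ interval}}\ee^{I_S-J_S-\delta|S|}\qquad\text{satisfies}\qquad\E W\le N/\delta .
\]
Apply \eqref{eq:young} with $\eta=\delta^2$ and $y=I_S-J_S-\delta|S|$, and sum over $S\in\cS$. This gives
\[
\sum_{S\in\cS}(I_S-J_S)\le\delta N+\delta^2W+2c\log(1/\delta).
\]
The terms $-\log\P(\cdot\mid\cdot)$ in $\sum_SJ_S$ form a subset of those in $J_{[1,N]}$, and they are nonnegative. Therefore
\[
\sum_{S\in\cS}J_S-J_{[1,N]}\le(c-1)k\log|\cA| .
\]
The right sides of the last two bounds do not depend on $\cS$. Finally, $\E I_{[1,N]}\ge Nh(\P)$, so
\[
\E\bigl(J_{[1,N]}-I_{[1,N]}\bigr)\le k\log|\cA|+N\beta_k .
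\]
Adding the three estimates yields $\E\max r\le N\beta_k+ck\log|\cA|+2c\log(\ee/\delta)$. With \eqref{eq:minus}, this proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
Use the alphabet $\{0,1,\#,*\}$. A token of type $\ell\ge0$ is the word $\#w{*}w$, with $w$ uniform on $\{0,1\}^\ell$. The frequencies are given by
\[
2\nu_0=1-b_4,\qquad(2\ell+2)\nu_\ell=b_{2\ell+2}-b_{2\ell+4}\quad(\ell\ge1).
\]
Write $\P(y)$ for the probability of a word $y$. The process regenerates at each $\#$:
\begin{equation}\label{eq:regen}
\P(y\#y')=\P(y\#)\P(\#y')/\P(\#).
\end{equation}
So if $X_{-k}^{-1}$ contains a $\#$, the earlier past gives no further information about $X_0$. If it contains none, the site $-1$ lies in a token of length greater than $k$. For $k\ge2$ this has probability at most $b_k$. Hence $\beta_k\le b_k\log4$.

Suppose that a block of a parsing reads $y\#w{*}w\#y'$ with $|w|=\ell$, and cut it just before the displayed $*$. The word ${*}w\#$ occurs only as the end of $\#w{*}w\#$, so these two words have the same probability. By \eqref{eq:regen}, the cut increases $r$ by
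\[
\log\frac{\P(y\#w{*}w\#y')}{\P(y\#w)\,\P({*}w\#y')}
=\log\frac{\P(\#w{*}w\#)}{\P(\#w)\,\P({*}w\#)}
=-\log\P(\#w)\ge\ell\log2 .
\]
Such a cut leaves every other token in the same block as the $\#$ that follows it. The gains from cuts in different tokens therefore add.

Let $L$ be the largest $\ell\ge1$ with $\sum_{j\ge\ell}\nu_j>\delta$, or $L=0$ if there is none. We have $\lfloor\delta N\rfloor-1$ cuts available, and two ways to use them.
\begin{itemize}
\item If $L\ge1$, use them all on tokens of type at least $L$. The gain per site is asymptotically at least $L\delta\log2$.
\item Use them on the tokens with types in $(L,L']$. These have total frequency at most $\delta$, so all but $o(N)$ of them can be cut. Letting $L'\to\infty$, the gain per site is at least $\sum_{\ell>L}\ell\nu_\ell\log2\ge\frac14b_{2L+4}\log2$.
\end{itemize}
Thus, almost surely, $\liminf_NR_{N,\lfloor\delta N\rfloor}/N\ge\omega\log2$, where $\omega:=\max(L\delta,\frac14b_{2L+4})$. Taking $k=2L+4$ shows that $\inf_k\{b_k+k\delta\}\le6\omega+4\delta$. Since $\log2>\frac23$, part (b) follows.
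\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(c)]
Take the stationary symmetric binary chain that changes state with probability $\delta/2$, and cut at every change of state. There are $(\delta/2+o(1))N$ cuts. Each replaces a transition probability $\delta/2$ by an initial probability $1/2$, and so decreases $r$ by $\log(1/\delta)$.
\end{proof}

\appendix
\section{Appendix}

\subsection{Concatenation Processes}\label{app:tokens}

Consider countably many types $\tau$. Each has a length $\ell_\tau\ge1$, a law $Q_\tau$ on words of that length, and a \emph{frequency} $\nu_\tau\ge0$, with $\sum_\tau\nu_\tau\ell_\tau=1$. The \emph{concatenation process} is the stationary version of a string of independent words, called \emph{tokens}, where type $\tau$ is chosen with probability proportional to $\nu_\tau$ and the word is then drawn from $Q_\tau$.

Formally, take the Markov chain on the triples $(\tau,w,i)$ with $\nu_\tau Q_\tau(w)>0$ and $1\le i\le\ell_\tau$. It increases $i$ by one until $i=\ell_\tau$. It then jumps to $(\tau',w',1)$ with probability proportional to $\nu_{\tau'}Q_{\tau'}(w')$. The output is the letter $w_i$. This chain is irreducible and has the stationary law $\nu_\tau Q_\tau(w)$. We use three consequences.
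\begin{enumerate}[(i)]
\item The output is ergodic, and a token of type $\tau$ starts at a given site with probability $\nu_\tau$.
\item For any set of types, the number of tokens of those types inside $[1,N]$, divided by $N$, converges almost surely to their total frequency.
\item If one type is a single fair bit and has frequency $\nu$, then $h(\P)\ge\nu\log2$. Indeed, given the positions and types of all tokens, these bits are independent and fair.
\end{enumerate}

\subsection{A Behrend Colouring}

The following is the colouring form of Behrend's construction \cite{Beh46}.

\begin{lemma}\label{lem:behrend}
For $d\ge1$ and $n=2^{d^2}$, there is a map $\psi:\Z/n\Z\to\{0,1\}^{4d}$ such that $\psi(u-w)=\psi(u)=\psi(u+w)$ implies $w=0$.
\end{lemma}

\begin{proof}
Let $M=2^d$, and write each residue as $u=\sum_{i<d}u_iM^i$ with $0\le u_i<M$. Colour $u$ by the number $\sum_iu_i^2$ together with the bits $\lfloor2u_i/M\rfloor$, $i<d$. This uses at most $dM^22^d\le2^{4d}$ colours.

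Suppose that $u'=u-w$, $u$ and $u''=u+w$ have the same colour. The digits $u_i'$, $u_i$, $u_i''$ lie in the same half of $[0,M)$, so $a_i:=u_i'+u_i''-2u_i$ satisfies $|a_i|<M$. Since $\sum_ia_iM^i\equiv0\pmod{M^d}$, we get successively $a_0=a_1=\dots=a_{d-1}=0$. Thus the digit vector of $u$ is the midpoint of those of $u'$ and $u''$. All three vectors have the same Euclidean norm, so they coincide, and $w=0$.
\end{proof}

\begin{thebibliography}{McM53}

\bibitem[AC88]{AC88} P.~H. Algoet and T.~M. Cover, A sandwich proof of the Shannon--McMillan--Breiman theorem, \emph{Ann. Probab.} 16 (1988), 899--909.

\bibitem[AMR18]{AMR} A.~Alpeev, T.~Meyerovitch and S.~Ryu, Predictability, topological entropy and invariant random orders, arXiv:1812.10833.

\bibitem[BGPR23]{BGPR} N.~Barnfield, R.~Grondin, G.~Pozzoli and R.~Raqu\'epas, On the Ziv--Merhav theorem beyond Markovianity II: leveraging the thermodynamic formalism, arXiv:2312.02098.

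\bibitem[Beh46]{Beh46} F.~A. Behrend, On sets of integers which contain no three terms in arithmetical progression, \emph{Proc. Nat. Acad. Sci. U.S.A.} 32 (1946), 331--332.

\bibitem[Bre57]{Bre57} L.~Breiman, The individual ergodic theorem of information theory, \emph{Ann. Math. Statist.} 28 (1957), 809--811; correction, 31 (1960), 809--810.

\bibitem[Chu61]{Chu61} K.~L. Chung, A note on the ergodic theorem of information theory, \emph{Ann. Math. Statist.} 32 (1961), 612--614.

\bibitem[Gro26]{Gro26} R.~Grondin, Stability of the Shannon--McMillan--Breiman theorem under sublinear parsings, arXiv:2604.13467.

\bibitem[Kes82]{Kes82} H.~Kesten, \emph{Percolation Theory for Mathematicians}, Birkh\"auser, 1982.

\bibitem[Kie75]{Kie75} J.~C. Kieffer, A generalized Shannon--McMillan theorem for the action of an amenable group on a probability space, \emph{Ann. Probab.} 3 (1975), 1031--1037.

\bibitem[Lin01]{Lin01} E.~Lindenstrauss, Pointwise theorems for amenable groups, \emph{Invent. Math.} 146 (2001), 259--295.

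\bibitem[McM53]{McM53} B.~McMillan, The basic theorems of information theory, \emph{Ann. Math. Statist.} 24 (1953), 196--219.

\bibitem[Shi96]{Shi96} P.~C. Shields, \emph{The Ergodic Theory of Discrete Sample Paths}, American Mathematical Society, 1996.

\end{thebibliography}

\end{document}
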